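\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\newcommand{\cmc}{\textsc{cmc}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bb}{\bm{\beta}}

\begin{document}

\begin{center}
{\large \bf Limits of uniform improvement on the constrained minimum criterion}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent Abstract: The constrained minimum criterion selects the smallest Gaussian linear model that a likelihood ratio test does not reject. We study selectors that are never worse than this criterion, meaning that they are at least as likely to choose the true model at every parameter value. With two or more predictors, a strictly better selector exists on every full-rank design. We then let the number of predictors $p$ grow, with $s$ active variables, $n$ observations, and $s/p$ and $p/n$ bounded away from one. At a fixed test level, the criterion needs a squared signal-to-noise ratio of order at least $s+\sqrt p$. We prove that, on every design, a selector that is never worse needs order $s^2/p+\log p$. We construct one that succeeds at this order, apart from an overfitting probability that no such selector can avoid, when the design is well conditioned and the inactive variables are nearly uncorrelated with the active ones. If also $s^2/(p\log p)\to\infty$, the two bounds give an explicit threshold that is sharp in its leading constant.

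\bigskip

\noindent {\bf Keywords:} Admissibility; Best subset selection; Constrained minimum criterion; Lower bound; Minimum signal strength.

\section{Introduction}

We work with the Gaussian linear model
\begin{equation}
\by=\bX\bb+\bm{\varepsilon},\qquad \bm{\varepsilon}\sim N(\mathbf{0},\sigma^2\mathbf{I}), \label{model}
\end{equation}
where $\bX=[\mathbf{1},\bx_1,\dots,\bx_p]$ has $n$ rows and full column rank, $\nu=n-p-1\geq1$, and both $\bb$ and $\sigma$ are unknown. The true model is $S=\{j\geq1:\beta_j\neq0\}$, and its size is $s$. For $M\subseteq\{1,\dots,p\}$, let $V_M$ be the span of $\mathbf{1}$ and $\{\bx_j:j\in M\}$, let $P_M$ be the projection onto $V_M$, and let $R_M=\|\by-P_M\by\|^2$. Write $W$ for the residual sum of squares of the full model. The constrained minimum criterion (\cmc) of Tsao (2021) selects the solution $\hat M$ of
\begin{equation}
\underset{M}{\text{minimize}}\ |M|\quad\text{subject to}\quad \frac{R_M-W}{W/\nu}\leq\kappa, \label{cmc}
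\end{equation}
where $\kappa=(p+1)F_{1-\alpha,p+1,\nu}$ and ties go to the smaller $R_M$. We say that $M$ is accepted if it satisfies the constraint.

Tsao (2021) proved that the \cmc\ is consistent for fixed $p$ when $\alpha$ tends to zero slowly, and Tsao (2024a, b) extended it to other regression models. Ferrari and Yang (2015) and Zheng, Ferrari and Yang (2019) studied the set of all models that pass a similar test. For growing $p$, they gave conditions on the signal under which all its members contain the true model. These results concern particular procedures, whereas Wainwright (2009) gave limits that apply to all selectors. On the side of admissibility, Stone (1981) and Kempthorne (1984) treated losses that measure the error of the fitted model. Butler (1981) and Takada (1982) showed that classical rules based on residual sums of squares are admissible for identifying the model.

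The simulations of Tsao (2021) show that the \cmc\ makes very few errors when the signals are strong, even if $\alpha$ is not small. The reason is that $\kappa$ is calibrated for $p+1$ degrees of freedom while the true model uses only $p-s$. The same slack lets the \cmc\ discard variables that are highly significant. One could remove this weakness by changing to another criterion, but the accuracy at strong signals might then be lost. In this paper, we ask how much of the weakness can be removed without losing anything at any parameter value.

We measure the signal by the smallest squared noncentrality $\tau$ of the $t$ statistics in the true model. Let $\alpha$ be fixed and let $s/p$ and $p/n$ be bounded away from one. The \cmc\ needs $\tau$ of order at least $s+\sqrt p$. We show that any selector that is never worse needs $\tau\geq(1-o(1))(\tau_s^*+2\log p)$, for an explicit $\tau^*_s$ which is of order $s^2/p$ when $s\gg\sqrt p$. We then construct a selector that is never worse, exactly and in finite samples, and for which $(1+\eta)\tau_s^*+O(\log p)$ suffices for each $\eta>0$, apart from an unavoidable overfitting probability. The lower bound holds on every design. The upper bound needs a well-conditioned design with weak dependence between active and inactive variables. We are not aware of earlier results on the admissibility of the \cmc\ or on the limits of its uniform improvement.

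Section 2 states the results, Section 3 applies them to Gaussian designs, and Section 4 contains some remarks. The theorems are proved in the Appendix.

\section{Uniform improvements of the criterion}

A selector $\delta$ is a possibly randomized rule that maps $\by$ to a model. Its success probability is $\pi_\delta(\bb,\sigma)=P_{\bb,\sigma}(\delta=S)$. We call $\delta$ \emph{never worse} than the \cmc\ if
\begin{equation}
\pi_\delta(\bb,\sigma)\geq\pi_{\hat M}(\bb,\sigma)\quad\text{for all }\bb\in\mathbb{R}^{p+1}\text{ and }\sigma>0. \label{never}
\end{equation}
The first theorem shows that the \cmc\ is inadmissible.

\begin{thm}\label{thm1}
For every $p\geq2$, every design in (\ref{model}) and every $\alpha\in(0,1)$, some selector satisfies (\ref{never}) with strict inequality whenever $S=\{1,\dots,p-1\}$.
\end{thm}

To measure the possible gain, we let $p\to\infty$, with $n$, $s$, $\kappa$ and $\bX$ depending on $p$. We assume that, for a constant $K\geq2$,
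\begin{equation}
\nu\geq p/K,\qquad 1\leq s\leq p-p/K,\qquad p-K\sqrt p\leq\kappa\leq Kp. \label{A}
\end{equation}
Under the first condition, a fixed $\alpha$ gives $\kappa=p+O(\sqrt p)$, so every fixed level is covered for a suitable $K$. Values with $(\kappa-p)/\sqrt p\to\infty$ correspond to $\alpha\to0$. The signal strength is
\[
\tau=\tau(\bb,\sigma)=\min_{j\in S}\|(\mathbf{I}-P_{S\setminus\{j\}})\bX\bb\|^2/\sigma^2 .
\]
For centred orthogonal predictors with $\|\bx_j\|^2=n$, this is $n\min_{j\in S}\beta_j^2/\sigma^2$. Throughout,
\[
m=p-s,\qquad N=\nu+m,\qquad \rho=1+\kappa/\nu,
\]
so that $M$ is accepted exactly when $R_M\leq\rho W$. A true model of size $k$ is rejected with probability $e_k=P(\chi^2_{p-k}>\kappa\chi^2_\nu/\nu)\leq\alpha$, where the two chi-squared variables are independent.

We first record two elementary benchmarks. Under (\ref{A}), the slack $H=(\rho W-R_S)/\sigma^2$ is distributed as $\kappa\chi^2_\nu/\nu-\chi^2_m$. It has mean $\kappa-m$, variance $O(p)$ and a density bounded by $O(p^{-1/2})$. The \cmc\ succeeds only if it accepts $S$ and rejects $S$ with its weakest variable removed. Hence, with $Z$ standard normal and independent of $H$,
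\begin{equation}
\pi_{\hat M}(\bb,\sigma)\leq P\{0\leq H<(Z+\sqrt\tau)^2\}. \label{bench}
\end{equation}
This tends to zero if $\tau=o(\sqrt p)$. If $(\kappa-m)/\sqrt p\to\infty$, it also tends to zero when $\tau\leq(1-\eta)(\kappa-m)$ for a fixed $\eta>0$, and in that case $e_s=P(H<0)\to0$. For fixed $\alpha$ we have $\kappa-m=s+O(\sqrt p)$.

Second, (\ref{never}) and continuity in $\bb$ give $P_{\bb,\sigma}(\delta=M)\geq P_{\bb,\sigma}(\hat M=M)$ for every $M\supseteq S$. A selector that is never worse therefore has
\begin{equation}
\pi_\delta(\bb,\sigma)\leq1-P_{\bb,\sigma}(\hat M\supsetneq S). \label{ceiling}
\end{equation}
The right side tends to $1-e_s$ as the active coefficients tend to infinity. So no lower bound on $\tau$ can guarantee such a selector a success probability above $1-e_s$.

The signal needed to reach this ceiling is governed by
\begin{equation}
I_s=\frac m2\log\frac m\kappa+\frac N2\log\frac{\nu+\kappa}{N}
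=\int_m^\kappa\frac{\nu(t-m)}{2t(\nu+t)}\,dt \label{I}
\end{equation}
and
\begin{equation}
\tau^*_s=N\big(e^{2I_s/N}-1\big)=(\nu+\kappa)\Big(\frac m\kappa\Big)^{m/N}-N. \label{taustar}
\end{equation}
Under (\ref{A}), the integral shows that $I_s$ and $\tau_s^*$ both lie between constant multiples of $(\kappa-m)^2/p$.

\begin{thm}\label{thm2}
Suppose (\ref{A}) holds, and fix $\eta\in(0,1)$. For any sequence of designs and any selectors $\delta$ that are never worse than the \cmc,
\[
\inf\big\{\pi_\delta(\bb,\sigma):\ |S|=s,\ \ \tau(\bb,\sigma)=(1-\eta)(\tau^*_s+2\log p)\big\}\longrightarrow0 .
\]
\end{thm}

For the matching construction, let $G$ be the sample correlation matrix of $\bx_1,\dots,\bx_p$. We use the condition
\begin{equation}
\text{all eigenvalues of $G$ lie in }[1/K,K], \label{B}
\end{equation}
and, for the second part of the next theorem,
\begin{equation}
\max_{i\notin S}\|G_{SS}^{-1}G_{Si}\|_\infty\leq K\sqrt{(\log p)/p}. \label{C}
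\end{equation}
Condition (\ref{C}) bounds each coefficient in the regression of an inactive variable on the active ones. It allows correlation among the active variables and among the inactive variables.

\begin{thm}\label{thm3}
Suppose (\ref{A}) and (\ref{B}) hold. There is a selector $\delta^*$, constructed from $\bX$, $\kappa$ and $K$ only, which is never worse than the \cmc\ for each $p$ and has the following property. For each $\eta\in(0,1)$ there is a constant $C_0=C_0(K,\eta)$ such that, uniformly over parameters with $|S|=s$ and
\begin{equation}
\tau(\bb,\sigma)\geq(1+\eta)\tau^*_s+C_0\log p, \label{signal}
\end{equation}
\begin{itemize}
\item[(i)] $\pi_{\delta^*}(\bb,\sigma)\geq P_{\bb,\sigma}(\hat M\subseteq S)-o(1)$;
\item[(ii)] if $S$ also satisfies (\ref{C}), then $\pi_{\delta^*}(\bb,\sigma)\geq1-e_s-o(1)$.
\end{itemize}
\end{thm}

Part (i) says that $\delta^*$ asymptotically repairs every error of the \cmc\ that consists only of omitted variables. Under (\ref{A}), (\ref{B}) and (\ref{C}), the last two theorems identify $\tau_s^*+\log p$ as the best order available to a selector that is never worse. If moreover $(\kappa-m)/\sqrt{p\log p}\to\infty$, then $e_s\to0$ and $\log p=o(\tau_s^*)$, so the threshold is sharp. Uniform consistency is possible above $(1+\eta)\tau_s^*$, and the worst-case success probability tends to zero at $(1-\eta)\tau_s^*$.

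The selector $\delta^*$ works as follows. It compares $T=\hat M$ with a pilot model $\tilde M$ obtained by thresholding. If $\tilde M\supsetneq T$, the coefficients in $T$ are not small, and the likelihood ratio of $\tilde M$ to $T$ is large enough, it moves to $\tilde M$. This move alone would be harmful when $T$ is true. It is paid for by rare randomized moves on data sets where an unusually small $W$ has made the \cmc\ prefer the larger model on weak evidence. Such data sets have probability roughly $e^{-I_s}$, which is why the same exponent appears in both bounds.

\section{Application to Gaussian designs}

Tsao (2021) simulated Gaussian predictors with $s=p/2$ and $n\geq2p$. The predictors were either independent, or correlated within a group of active variables and within a group of inactive variables. To cover both cases, let the rows of $[\bx_1,\dots,\bx_p]$ be independent $N(\mathbf{0},\Sigma)$ vectors with $n\geq2p$. Suppose that the eigenvalues of $\Sigma$ are bounded away from zero and infinity, and that the active predictors are independent of the inactive ones.

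For a suitable $K$, (\ref{B}) and (\ref{C}) then hold with probability tending to one. Indeed, the singular values of an $(n-1)\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt{n-1}$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). This gives (\ref{B}). Given well-conditioned active predictors, each regression coefficient in (\ref{C}) is, before standardization, centred normal with variance $O(1/n)$. Standardization changes it by a bounded factor, and a union bound over $p^2$ coefficients gives (\ref{C}). If we use the \cmc\ whenever (\ref{B}) fails, we obtain a selector that is never worse for every realization of the design.

Now fix $\alpha$, let $s=p/2$ and let $n/p\to a$. By (\ref{taustar}),
\[
\tau_s^*/p\longrightarrow a\,2^{-1/(2a-1)}-a+\tfrac12 .
\]
Table \ref{tb1} compares this limit with the value $1/2$, below which the \cmc\ fails by (\ref{bench}).

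\begin{table}[ht]
\caption{\label{tb1} Limiting values of $\tau/p$ for $s=p/2$ and any fixed $\alpha$.}
\centering
\begin{tabular}{lcccc}\\
$n/p$ & 2 & 3 & 4 & 5\\ \hline
The \cmc\ fails below & 0.500 & 0.500 & 0.500 & 0.500\\
Sharp threshold for never worse selectors & 0.087 & 0.112 & 0.123 & 0.129
\end{tabular}
\end{table}

The gain is larger for sparser models. If $\sqrt{p\log p}\ll s\ll p$, the \cmc\ needs $\tau\geq(1-o(1))s$, while the sharp threshold is $\tau_s^*\sim(1-p/n)s^2/(2p)$. If $s$ is of order $\sqrt{p\log p}$, the \cmc\ needs $\tau$ of that order, while $\delta^*$ is consistent once $\tau$ exceeds a constant multiple of $\log p$.

\section{Concluding remarks}

Penalized likelihood criteria admit no improvement of this kind. This is essentially known (Takada, 1982), and it follows from priors of the type used by Kiefer and Schwartz (1965). Suppose $\nu\geq2$. Given $M$, draw $t$ with density proportional to $(1+t^2)^{-(n-1-|M|)/2}$, put $\sigma^2=1/(1+t^2)$, and draw $\bX\bb$ from $N(\mathbf{0},(1-\sigma^2)P_M)$. The marginal density of $\by$ is proportional to $e^{-\|\by\|^2/2}R_M^{-1/2}$. With suitable prior weights on the models, the minimizer of $n\log R_M+\mathrm{pen}(|M|)$ is the almost surely unique Bayes rule. Hence no selector has a success probability that is everywhere at least that of the \textsc{aic} or \textsc{bic} and somewhere larger.

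Our results have three limitations. We have not determined the threshold for designs that violate (\ref{B}) or (\ref{C}), although Theorem \ref{thm2} still applies to them. We have not determined the best constant in front of $\log p$. Finally, $\delta^*$ is built to locate the limit of improvement, and we make no claim about its computational cost or the size of its gain for small $p$.

\section*{Appendix}

We centre the $\bx_j$ and scale them to unit length, which changes none of $V_M$, $\hat M$, $S$ and $\tau$. Put $\bZ=[\bx_1,\dots,\bx_p]$, so that $G=\bZ^\top\bZ$. The letters $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line. When no parameter is specified, $S$ denotes any model and $s$ its size.

We begin with the device that produces improvements. It uses conditioning and convexity in the manner of Matthes and Truax (1967); see Cohen and Sackrowitz (2005) for related arguments in multiple testing. Fix $T\subsetneq S$ and let $d=|S\setminus T|$. Let $E$ be the orthogonal complement of $V_T$ in $V_S$, and put
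\[
w=(P_S-P_T)\by\in E,\qquad F=(P_T\by,R_T).
\]
Let $U_F$ be the uniform distribution on the sphere of vectors $\by$ with a given value of $F$. If $\bX\bb\in V_S$, the conditional law of $\by$ given $F$ has density proportional to $e^{\langle\zeta,w\rangle}$ with respect to $U_F$, where $\zeta=(P_S-P_T)\bX\bb/\sigma^2$.

Call a bounded function $h(\by)$ a \emph{transfer} from $T$ to $S$ if $\int h\,\phi(w)\,dU_F\geq0$ for every $F$ and every convex $\phi$. Taking $\phi=\pm1$ gives $\int h\,dU_F=0$. Suppose we add $h(\by)$ to the probability of selecting $S$ and subtract it from that of selecting $T$. The success probability does not decrease when $S$ is true. It is unchanged when $T$ is true, since then $\zeta=0$, and it is unchanged when any other model is true. Thus a nonnegative combination of transfers, applied to the \cmc, yields a selector satisfying (\ref{never}), provided that all selection probabilities stay nonnegative.

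For $M\in\{T,S\}$, let $g_M$ be the Lebesgue density on $E$ of the measure $U_F(w\in\cdot\,,\hat M=M)$.

\begin{lem}\label{lem1}
Fix $F$. Suppose $g_T,g_S\geq\gamma>0$ on a ball $Q\subset E$ with centre $w_0$ and radius $r$. Let $A\subseteq\{\hat M=T\}$, and suppose $\|w-w_0\|\leq D$ on $A$, where $D\geq r$. Then there is a function $h'$ such that $h=1_A+h'$ satisfies the transfer inequality at $F$. It is nonnegative on $\{\hat M=T\}$, nonpositive on $\{\hat M=S\}$, zero elsewhere, and
\[
|h'|\leq\frac{2D}{r}\cdot\frac{4^d\,U_F(A)}{\gamma\,\mathrm{vol}(Q)} .
\]
\end{lem}

\noindent{\bf Proof.} Let $a=U_F(A)$. If $a=0$, take $h'=0$. Otherwise let $\epsilon=r/(2D)\leq1/2$, and let $w_1$ have the law of $w$ under $U_F(\cdot\mid A)$. Independently, let $u$ be uniform on the ball with centre $w_0$ and radius $r/2$, and put $v=(1-\epsilon)u+\epsilon w_1$. Both $u$ and $v$ lie in $Q$, and their densities $f_u$ and $f_v$ are at most $4^d/\mathrm{vol}(Q)$. Define $h'=0$ for $w\notin Q$, and otherwise
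\[
h'=\frac{a(1-\epsilon)}{\epsilon}\,\frac{f_u(w)}{g_T(w)}\,1\{\hat M=T\}-\frac a\epsilon\,\frac{f_v(w)}{g_S(w)}\,1\{\hat M=S\}.
\]
The signs and the bound are immediate. For convex $\phi$,
\begin{equation}
\int h\,\phi(w)\,dU_F=\frac a\epsilon\,\mathbb{E}\big\{\epsilon\phi(w_1)+(1-\epsilon)\phi(u)-\phi(v)\big\}\geq0. \label{jensen}
\end{equation}
\hfill$\Box$

\bigskip

\noindent{\bf Proof of Theorem \ref{thm1}.} Take $T=\{1,\dots,p-2\}$ and $S=T\cup\{p-1\}$. Let $\mathbf{u}$ be a unit vector in $E$, let $\mathbf{u}'$ be a unit vector in the column space of $\bX$ orthogonal to $V_S$, and put $t=\langle\mathbf{u}',\by\rangle$. Every $R_M$ is a continuous function of $(F,w,t)$.

Set $w=\mathbf{u}$, so that $R_S=R_T-1$ and $W=R_T-1-t^2$. The residual of $\bx_p$ on $V_T$ is not parallel to $\mathbf{u}$. We can therefore choose $t_0>0$ with $\rho t_0^2<2$ such that $R_S<R_{T\cup\{p\}}$ at $t=t_0$, whatever the value of $F$. Choose $R_T$ to solve $R_T=\rho(R_T-1-t_0^2/2)$. Choose the coefficients of $P_T\by$ so large that $R_M>\rho R_T$ on the whole sphere for every $M\not\supseteq T$. At $t=0$ we have $R_T<\rho W$, so $\hat M=T$. At $t=t_0$ we have $\rho W=R_T-\rho t_0^2/2\in(R_S,R_T)$, so $\hat M=S$.

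All these inequalities are strict, and under $U_F$ the pair $(w,t)$ has a positive continuous density on the disc $\|w\|^2+t^2<R_T$. Hence there are a bounded neighbourhood $\cal N$ of the chosen $F$, an interval $Q$ around $\mathbf{u}$ and a $\gamma>0$ such that $g_T,g_S\geq\gamma$ on $Q$ for all $F\in\cal N$. Apply Lemma \ref{lem1} with $A=\{\hat M=T\}$ for $F\in\cal N$, and put $h=0$ for other $F$. A small positive multiple of $h$ keeps the selection probabilities nonnegative. When $S$ is true we have $\zeta\neq0$, so $e^{\langle\zeta,w\rangle}$ is strictly convex on the line $E$. Then (\ref{jensen}) is strict for all $F\in\cal N$, an event of positive probability. \hfill$\Box$

\bigskip

The next two proofs use the function
\[
\varphi(t)=\frac N2\log\Big(1+\frac tN\Big).
\]
It satisfies $\varphi(\tau_s^*)=I_s$. Under (\ref{A}), $c\leq\varphi'\leq1/2$ on any interval $[0,Cp]$.

\bigskip

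\noindent{\bf Proof of Theorem \ref{thm2}.} We first show that
\begin{equation}
e_{s-1}\leq Ce^{-I_s}. \label{chernoff}
\end{equation}
If $\kappa<m$, then $m-\kappa\leq K\sqrt p$, so $I_s\leq C$ and there is nothing to prove. If $\kappa\geq m$, define $t\in[0,1/2)$ by $1-2t=m(\nu+\kappa)/(N\kappa)$. Then $1+2t\kappa/\nu=(\nu+\kappa)/N$. Markov's inequality for $\exp\{t(\chi^2_{m+1}-\kappa\chi^2_\nu/\nu)\}$ gives
\[
e_{s-1}\leq(1-2t)^{-(m+1)/2}(1+2t\kappa/\nu)^{-\nu/2}=(1-2t)^{-1/2}e^{-I_s}\leq Ke^{-I_s}.
\]

Put $\Lambda=\tau_s^*+2\log p$, $\tau=(1-\eta)\Lambda$ and $v=1+\tau/(N+1)$. Fix a model $T$ of size $s-1$, so that $V_T^\perp$ has dimension $N+1$. Let $P_0$ be the law of $\by$ with mean $b\sum_{i\in T}\bx_i$ and variance $\sigma^2=v$. For $j\notin T$, let $\mathbf{u}_j$ be a unit vector in $V_{T\cup\{j\}}$ orthogonal to $V_T$. Let $Q_j$ be the marginal law of $\by$ when $\sigma=1$ and
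\[
\bX\bb\sim N\Big(b\sum_{i\in T}\bx_i+\sqrt\tau\,\mathbf{u}_j,\ (v-1)P_T\Big).
\]
Matching variances through a prior in this way goes back to Lehmann and Stein (1948).

Let $b\to\infty$ with $n$ and $p$ fixed. Under $P_0$, all models not containing $T$ are rejected with probability tending to one, so $P_0(\hat M=T)\to1-e_{s-1}$. We may thus fix $b$ so large that $P_0(\delta\neq T)\leq2e_{s-1}$, by (\ref{never}). We also take $b$ so large that, for each $j$, with prior probability at least $1/2$ the true model is $T\cup\{j\}$ and its signal strength is exactly $\tau$. There are $m+1\geq p/K$ choices of $j$. By (\ref{chernoff}), one of them has
\begin{equation}
P_0(\delta=T\cup\{j\})\leq C\exp(-I_s-\log p). \label{null}
\end{equation}

The vector $P_T\by$ has the same law under $P_0$ and $Q_j$, and under both it is independent of $(\mathbf{I}-P_T)\by$. Under $Q_j$, write $(\mathbf{I}-P_T)\by=\sqrt\tau\,\mathbf{u}_j+\mathbf{z}$, with $\mathbf{z}$ standard normal on $V_T^\perp$. Then
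\[
\log\frac{dQ_j}{dP_0}=\frac{N+1}2\log v+\frac{\tau+2\sqrt\tau\langle\mathbf{u}_j,\mathbf{z}\rangle-(v-1)\|\mathbf{z}\|^2}{2v}.
\]
The last term has mean zero and variance $\{4\tau+2\tau(v-1)\}/(4v^2)\leq\tau$. Since $\Lambda\leq Cp$, the first term is at most
\[
\varphi(\tau)+C\leq\varphi(\Lambda)-c\eta\Lambda+C\leq I_s+\log p-c\eta\Lambda+C .
\]
Split according to whether the last term exceeds $c\eta\Lambda/2$. Chebyshev's inequality and (\ref{null}) give
\[
Q_j(\delta=T\cup\{j\})\leq Ce^{-c\eta\Lambda/2}+\frac{C}{\eta^2\Lambda}\longrightarrow0 .
\]
Some parameter with true model $T\cup\{j\}$ and signal strength $\tau$ has success probability at most twice this bound. \hfill$\Box$

\bigskip

For Theorem \ref{thm3} we need two more lemmas. Let $b^M\in\mathbb{R}^p$ be the vector of least squares slopes for $M$, padded with zeros, and let $\br_M=\by-P_M\by$. Put
\[
\mu(M)=\min_{j\in M}|b^M_j|,\qquad \psi(M)=\max_{1\leq i\leq p}|\langle\bx_i,\br_M\rangle|,
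\]
with $\mu(\emptyset)=\infty$.

\begin{lem}\label{lem2}
Suppose (\ref{B}) holds and $\mu(S)\geq2K\psi(S)$. Let $T\neq S$ satisfy $|T|\leq|S|$, and put $d=|S\setminus T|$.
\begin{itemize}
\item[(a)] $R_T-R_S\geq3d\mu(S)^2/(4K)$.
\item[(b)] If $T$ minimizes $R_M$ among models of its size, then $\psi(T)\leq K\mu(T)$ and $\mu(T)\geq\mu(S)/(2K^2)$.
\end{itemize}
\end{lem}

\noindent{\bf Proof.} Let $z=b^T-b^S$, so that $\bZ z=\br_S-\br_T$. Since $|T\setminus S|\leq d$,
\begin{align*}
R_T-R_S&=\|\bZ z\|^2-2\sum_{i\in T\setminus S}z_i\langle\bx_i,\br_S\rangle\\
&\geq\frac{d\mu(S)^2}{K}+\sum_{i\in T\setminus S}\Big(\frac{z_i^2}{K}-2|z_i|\psi(S)\Big)
\geq d\Big(\frac{\mu(S)^2}{K}-K\psi(S)^2\Big).
\end{align*}
This proves (a).

For (b) we may assume $T\neq\emptyset$. Take $j\in T$ and $i\notin T$. In the fit of $T$, delete $\bx_j$ and insert $\bx_i$ with coefficient $\langle\bx_i,\br_T\rangle/K$. The residual sum of squares increases by at most $K(b_j^T)^2-\langle\bx_i,\br_T\rangle^2/K$. This must be nonnegative, so $\psi(T)\leq K\mu(T)$. Next, the entries of $Gz=\bZ^\top(\br_S-\br_T)$ vanish on $S\cap T$. They are bounded by $\psi(T)$ on $S\setminus T$ and by $\psi(S)$ on $T\setminus S$. Applying (\ref{B}) to the submatrix indexed by $S\cup T$ gives
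\[
\sqrt d\,\mu(S)\leq\|z\|\leq K\sqrt d\,\{\psi(T)+\psi(S)\}\leq\sqrt d\,\{K^2\mu(T)+\mu(S)/2\}.
\]
\hfill$\Box$

\bigskip

The next lemma finds values of $w$ at which the \cmc\ can choose either $T$ or $S$. It uses the recent solution of the Koml\'os problem by Guo, Fang and Lu (2026); see also Karingula and Lovett (2026). Their theorem states that any finite family of vectors of Euclidean norm at most one has a signed sum of supremum norm less than $3\sqrt{2\pi}$.

Put $L=K\sqrt{2\log(4p)}$. From now on, $p$ is large enough, in terms of $K$, that (\ref{A}) implies $\kappa\geq p/2$ and $m,\nu\geq2$.

\begin{lem}\label{lem3}
Under (\ref{A}) and (\ref{B}), there is a constant $C_2=C_2(K)$ with the following property. Let $T\subsetneq S$, $|S|=s$ and $d=|S\setminus T|$. Suppose that
\[
R_T=\nu+\kappa,\qquad\mu(T)\geq70K^3L,\qquad C_2d\log p\leq\kappa .
\]
Then $g_T,g_S\geq e^{-I_s}p^{-C_2d}$ on a ball $Q\subset E$ of radius one whose centre has norm at most $\sqrt\kappa$.
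\end{lem}

\noindent{\bf Proof.} \emph{Choice of the ball.} For $w\in E$, define $z(w)\in\mathbb{R}^p$ by $w=\bZ z(w)$. Then $b^S=b^T+z(w)$ and $\br_T=w+\br_S$. Both $z(w)$ and $\bZ^\top w$ have norm at most $\sqrt K\|w\|$.

For $j\in S\setminus T$, let $w_j=(\mathbf{I}-P_T)\bx_j$. The vector $z(w_j)$ equals one at $j$ and zero on the rest of $S\setminus T$. The vectors $(z(w_j),\bZ^\top w_j)\in\mathbb{R}^{2p}$ have norm at most $\sqrt{2K}$. By the theorem just quoted, some signed sum $w_*=\sum\pm w_j$ has $\|z(w_*)\|_\infty\leq11K$ and $\|\bZ^\top w_*\|_\infty\leq11K$. Also $\|w_*\|^2\leq Kd$.

Let $Q$ be the unit ball with centre $3KLw_*$. For $w\in Q$, using $\sqrt K\leq L$,
\begin{equation}
\min_{j\in S\setminus T}|z_j(w)|\geq2KL,\qquad\|z(w)\|_\infty\leq34K^2L,\qquad\|\bZ^\top w\|_\infty\leq34K^2L. \label{ball}
\end{equation}
Moreover $\|w\|^2+1\leq Cd\log p\leq\kappa/2$ if $C_2$ is large.

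\emph{The conditional law.} Under $U_F$, the density of $w$ is
\begin{equation}
\frac{\Gamma((N+d)/2)}{\Gamma(N/2)\{\pi(\nu+\kappa)\}^{d/2}}\Big(1-\frac{\|w\|^2}{\nu+\kappa}\Big)^{N/2-1}. \label{wdens}
\end{equation}
Its first factor lies between $C^{-d}$ and $C^d$, because $N$, $N+d$ and $\nu+\kappa$ are all of order $\nu$. Hence (\ref{wdens}) is at least $p^{-Cd}$ on $Q$.

Given $w$, we have $R_S=\nu+\kappa-\|w\|^2$, and $B=1-W/R_S$ has the $\mathrm{Beta}(m/2,\nu/2)$ distribution. The projection of $\br_S$ onto the column space of $\bX$ is $\sqrt{BR_S}\,\omega$, where $\omega$ is uniform on the unit sphere of an $m$-dimensional space and is independent of $B$. Put $x=\kappa-(\nu+\kappa)B$. Then
\begin{equation}
\rho W=R_S(1+x/\nu). \label{rhoW}
\end{equation}
By Stirling's formula, $\Gamma(a+b)/\{\Gamma(a)\Gamma(b)\}\geq c(a+b)^{a+b}a^{-a}b^{-b}$ for $a,b\geq1$. So the density of $x$ at zero is at least $ce^{-I_s}/\kappa$. For $0\leq x\leq\kappa/2$, its ratio to the value at zero is
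\[
(1-x/\kappa)^{m/2-1}(1+x/\nu)^{\nu/2-1}\geq e^{-mx/\kappa}\geq e^{-2x}.
\]
For $w\in Q$, let $x_1=\nu\|w\|^2/R_S\leq\|w\|^2$. Each of the events $\{0\leq x\leq1\}$ and $\{x_1\leq x\leq x_1+1\}$ then has conditional probability at least $e^{-I_s}p^{-Cd}$.

\emph{The selection.} The spherical tail bound $P(|\langle\bx_i,\omega\rangle|>t)\leq2e^{-mt^2/2}$ shows that $\max_i\langle\bx_i,\omega\rangle^2\leq2\log(4p)/m$ with probability at least $1/2$, independently of $x$. Suppose this occurs and $x\geq0$. Then $BR_S\leq\kappa\leq K^2m$, so $\psi(S)\leq L$. By (\ref{ball}), $\mu(S)\geq2KL$ and $\psi(T)\leq35K^2L$.

Lemma \ref{lem2}(a) now applies with either $M=S$ or $M=T$ as the reference model. Every other model of size at most $|M|$ has residual sum of squares at least $R_M+3KL^2$. This exceeds $R_M+\rho$, since $\rho\leq1+K^2$. Consequently $\hat M=M$ whenever $R_M\leq\rho W\leq R_M+\rho$. By (\ref{rhoW}) and $R_S/\nu\leq\rho$, this holds for $M=S$ when $0\leq x\leq1$, and for $M=T$ when $x_1\leq x\leq x_1+1$. Multiplying the lower bounds for $w$, $x$ and $\omega$ proves the lemma. \hfill$\Box$

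\bigskip

\noindent{\bf Proof of Theorem \ref{thm3}.} For the finitely many $p$ excluded above, take $\delta^*=\hat M$.

\emph{Construction.} Let $\hat b$ be the vector of slopes in the full model, and define the pilot model
\[
\tilde M=\{j:\hat b_j^2>8K(W/\nu)\log p\}.
\]
For every pair $T\subsetneq S$ with $|S|\leq p-p/K$, write $s=|S|$ and $d=|S\setminus T|$. Let $A_{T,S}$ be the event that $\hat M=T$, $\tilde M=S$,
\begin{equation}
\mu(T)\geq70K^3L\sqrt{\frac{R_T}{\nu+\kappa}}\qquad\text{and}\qquad\frac N2\log\frac{R_T}{R_S}\geq I_s+C_1d\log p. \label{upgrade}
\end{equation}
The constant $C_1=C_1(K)$ is chosen below. These events are disjoint.

Fix a pair and a value of $F$ whose sphere meets $A_{T,S}$. Both $\hat M$ and $A_{T,S}$ are invariant under rescaling of $\by$, so we may assume $R_T=\nu+\kappa$. On $A_{T,S}$ the model $T$ is accepted, so $R_S\geq W\geq\nu$. This gives $\|w\|^2\leq\kappa$ and $R_T/R_S\leq\rho$. By (\ref{upgrade}),
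\[
C_1d\log p\leq(N/2)\log\rho\leq N\kappa/(2\nu)\leq K\kappa .
\]
Thus Lemma \ref{lem3} applies if $C_1\geq KC_2$.

At values of $w$ arising from $A_{T,S}$, the density (\ref{wdens}) is at most $C^d\rho\,e^{-I_s}p^{-C_1d}$. These values lie in a set of volume at most $(2\sqrt\kappa)^d$. Hence
\[
U_F(A_{T,S})\leq e^{-I_s}p^{(C-C_1)d}.
\]
Apply Lemma \ref{lem1} with $r=1$, $D=2\sqrt\kappa$, $\gamma=e^{-I_s}p^{-C_2d}$ and $\mathrm{vol}(Q)\geq d^{-d/2}$. The factors $e^{-I_s}$ cancel, leaving $|h'|\leq p^{(C-C_1)d}$ with $C$ independent of $C_1$. Put $h'=0$ on spheres that miss $A_{T,S}$. For large $C_1$ we obtain transfers
\[
h_{T,S}=1_{A_{T,S}}+h'_{T,S},\qquad|h'_{T,S}|\leq p^{-3d}.
\]

Let $\delta^*$ result from applying all the transfers $(1-1/p)h_{T,S}$ to the \cmc. At a given $\by$, the signs in Lemma \ref{lem1} show that every nonzero transfer moves probability away from $\hat M$ and to another model. At most $p^d$ models differ from $\hat M$ in $d$ variables, so
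\[
\sum_{T,S}|h'_{T,S}(\by)|\leq\sum_{d\geq1}p^{-2d}\leq1/p .
\]
The total probability moved is at most $(1-1/p)(1+1/p)<1$. Hence $\delta^*$ is a valid selector and satisfies (\ref{never}). It selects $S$ with probability at least $1-1/p$ whenever $\hat M=\tilde M=S$, and also whenever $\by\in A_{T,S}$ for some $T$.

\emph{Proof of (i).} Now let $S$ be the true model, take $\sigma=1$, and assume (\ref{signal}) with $C_0$ large. For $j\in S$, the difference $R_{S\setminus\{j\}}-R_S$ is the square of a normal variable with variance one and absolute mean at least $\sqrt\tau$. Also $|\beta_j|\geq\sqrt\tau$, and every $\hat b_i$ has variance at most $K$. Normal tail bounds and Chebyshev's inequality show that the following hold with probability $1-o(1)$, uniformly in the parameters:
\begin{gather*}
\tilde M=S,\qquad\psi(S)\leq2\sqrt{\log p},\qquad\min_{j\in S}(R_{S\setminus\{j\}}-R_S)\geq(1-\eta/8)\tau,\\
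W/\nu\leq2,\qquad1-\eta/8\leq N/R_S\leq2,\qquad\rho W-R_S\leq|\kappa-m|+\sqrt{p\log p}.
\end{gather*}
We work on this event. Since $R_{S\setminus\{j\}}-R_S\leq(b_j^S)^2$, we have $\mu(S)^2\geq(1-\eta/8)\tau$. So Lemma \ref{lem2} applies to $S$.

Write $T=\hat M$. It suffices to show that $T\subsetneq S$ implies (\ref{upgrade}). As $T$ is accepted, $R_T/(\nu+\kappa)\leq W/\nu\leq2$. As $T$ is the best model of its size, Lemma \ref{lem2}(b) gives the first inequality in (\ref{upgrade}) for large $C_0$.

For the second inequality, put $\Delta=N(R_T-R_S)/R_S$, so that its left side is $\varphi(\Delta)$. We have $\Delta\leq4\kappa$ because $R_T-R_S\leq\kappa W/\nu$. For $j\in S\setminus T$ we have $R_T\geq R_{S\setminus\{j\}}$. Together with Lemma \ref{lem2}(a), this gives
\[
\Delta\geq(1-\eta/4)\,\tau\max\{1,\,3d/(4K)\}.
\]
Bound the maximum below by the average of its two terms with weights $1-\eta/4$ and $\eta/4$. Since $(1-\eta/4)^2(1+\eta)\geq1$, condition (\ref{signal}) yields
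\[
\Delta\geq\tau_s^*+\frac{\eta C_0}{8K}\,d\log p .
\]
Therefore $\varphi(\Delta)\geq I_s+c\eta C_0d\log p$. This is the second inequality in (\ref{upgrade}) once $C_0\geq C_1/(c\eta)$, and (i) follows.

\emph{Proof of (ii).} The true model is accepted with probability $1-e_s$. By (i), it suffices to show that $T=\hat M\subseteq S$ when $S$ is accepted and the event above occurs. In that case $|T|\leq s$. Suppose that $J=T\setminus S$ is not empty, and let $d=|S\setminus T|$.

As $T$ is accepted, Lemma \ref{lem2}(a) gives $cd\tau\leq|\kappa-m|+\sqrt{p\log p}$. By (\ref{signal}), $\tau\geq c(\kappa-m)^2/p+C_0\log p$. With $t=|\kappa-m|/\sqrt{p\log p}$, it follows that
\begin{equation}
d\sqrt{\frac{\log p}{p}}\leq\frac{C(t+1)}{ct^2+C_0}\leq\frac{C}{\sqrt{C_0}}\leq\frac1{2K^3} \label{dsmall}
\end{equation}
for large $C_0$.

Multiply the identity $(\mathbf{I}-P_S)\br_T=\br_S-(\mathbf{I}-P_S)\bZ_Jb^T_J$ by $\bZ_J^\top$ and use $\bZ_J^\top\br_T=0$. This gives
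\[
\bZ_J^\top(\mathbf{I}-P_S)\bZ_J\,b_J^T=\bZ_J^\top\br_S+G_{JS}G_{SS}^{-1}\bZ_S^\top\br_T .
\]
The matrix on the left is a Schur complement in a principal submatrix of $G$, so its eigenvalues are at least $1/K$. The vector $\bZ_S^\top\br_T$ has at most $d$ nonzero entries. By Lemma \ref{lem2}(b), each is at most $K\mu(T)$ in absolute value. Taking Euclidean norms, dividing by $\sqrt{|J|}$, and using (\ref{C}) and (\ref{dsmall}), we obtain
\[
\mu(T)\leq K\psi(S)+K^3d\sqrt{(\log p)/p}\;\mu(T)\leq K\psi(S)+\mu(T)/2 .
\]
Thus $\mu(T)\leq4K\sqrt{\log p}$. But Lemma \ref{lem2}(b) also gives $\mu(T)\geq\mu(S)/(2K^2)\geq c\sqrt{C_0\log p}$. For large $C_0$ this is a contradiction, so $J$ is empty. \hfill$\Box$

\section*{References}

\begin{description}
\item Butler, R. W. (1981). The admissible Bayes character of subset selection techniques involved in variable selection, outlier detection, and slippage problems. \emph{Annals of Statistics}, 9, 960--973.
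\item Cohen, A. and Sackrowitz, H. B. (2005). Characterization of Bayes procedures for multiple endpoint problems and inadmissibility of the step-up procedure. \emph{Annals of Statistics}, 33, 145--158.
\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1, 317--366. North-Holland.
\item Ferrari, D. and Yang, Y. (2015). Confidence sets for model selection by $F$-testing. \emph{Statistica Sinica}, 25, 1637--1658.
\item Guo, S., Fang, E. X. and Lu, J. (2026). Vector balancing via directional total variation. arXiv:2609.11189.
\item Karingula, S. R. and Lovett, S. (2026). An elementary proof of the Koml\'os conjecture. arXiv:2609.20979.
\item Kempthorne, P. J. (1984). Admissible variable-selection procedures when fitting regression models by least squares for prediction. \emph{Biometrika}, 71, 593--597.
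\item Kiefer, J. and Schwartz, R. (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. \emph{Annals of Mathematical Statistics}, 36, 747--770.
\item Lehmann, E. L. and Stein, C. (1948). Most powerful tests of composite hypotheses. I. Normal distributions. \emph{Annals of Mathematical Statistics}, 19, 495--516.
\item Matthes, T. K. and Truax, D. R. (1967). Tests of composite hypotheses for the multivariate exponential family. \emph{Annals of Mathematical Statistics}, 38, 681--697.
\item Stone, C. J. (1981). Admissible selection of an accurate and parsimonious normal linear regression model. \emph{Annals of Statistics}, 9, 475--485.
\item Takada, Y. (1982). Admissibility of some variable selection rules in linear regression model. \emph{Journal of the Japan Statistical Society}, 12, 45--49.
\item Tsao, M. (2021). A constrained minimum method for model selection. \emph{Stat}, e387. Preprint: A constrained minimum criterion for model selection, arXiv:1911.03873.
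\item Tsao, M. (2024a). Regression model selection via log-likelihood ratio and constrained minimum criterion. \emph{Canadian Journal of Statistics}, 52, 195--211.
\item Tsao, M. (2024b). Sparse maximum likelihood estimation for regression models. arXiv:2403.09081.
\item Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. \emph{IEEE Transactions on Information Theory}, 55, 5728--5741.
\item Zheng, C., Ferrari, D. and Yang, Y. (2019). Model selection confidence sets by likelihood ratio testing. \emph{Statistica Sinica}, 29, 827--851.
\end{description}

\end{document}
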